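# Memory Capacity Determines the Expressivity of the Kernel Delta Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaFormer combines a high-capacity kernel with the delta rule. We determine what this combination can compute, for every normalized positive semidefinite kernel whose features are joined by short curves.

**Memory Update:** Polynomially many tokens can approximate a linear transformation of the memory if and only if it is close to a contraction that differs from the identity by an operator of polynomial atomic norm. The bound does not depend on any dimension. For smooth kernels on key spaces of dimension at least three, the same holds without gates, on a subspace of codimension two.

**Memory Capacity:** Up to a polynomial slowdown, a head of capacity $N$ is equivalent to a general non-expansive linear recurrence with about $N$ states. For the normalized exponential kernel, estimating the output of one fixed two-layer network is complete for quantum logarithmic space.

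## 1 Introduction

Zhong, Xu, Ao and Shi [1] read attention as an associative memory and study two of its properties. The kernel decides how much the memory holds, and the update rule decides how its contents change. Their DeltaFormer joins the exponential kernel of attention to the delta rule of DeltaNet [2, 3]. They prove that it tracks swaps of $n$ objects in head dimension $O(\log n)$. That proof replaces the kernel by a rounding function, and it produces only permutations. What the design achieves with the kernels that motivated it is left open.

The difficulty is geometric. DeltaNet can erase along any direction of its state space. A kernel gains capacity by bending a small key space into a much larger feature space, and an update can erase only along the feature of a key. Almost every direction is unavailable. One might therefore expect the extra dimensions to store information without being able to process it. We show that they can process it in every way that stability allows.

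**Memory Update.**

- *Which transformations of the memory can a short context carry out?*

Two conditions are necessary: the transformation must not expand the memory, and it must be a moderate combination of outer products of features. Our main result, Theorem 1, shows that they are also sufficient.

**Memory Capacity.**

- *Are capacity and expressivity two properties, or one?*

For the delta rule they are one, up to polynomial slowdown. A head of capacity $N$ is approximated by a DeltaNet head of dimension $N$ (Proposition 1). Conversely, it emulates every non-expansive linear recurrence with $N-3$ states (Theorem 2).

**Model Expressivity.**

- *Which complexity class does the kernel delta rule reach?*

The analysis in [1] reaches $\mathsf{NC}^1$, and a fixed DeltaNet lies in $\mathsf{PNC}^1\subseteq\mathsf L$ [6]. With the normalized exponential kernel, the answer is bounded-error quantum logspace, $\mathsf{BQL}$ (Theorem 3).

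The closest earlier result is that of Grazzi et al. [4], developed in DeltaProduct [5]: every matrix of norm at most one is a product of gated delta updates. It needs every unit vector to be available as a key. Eaton and Perlman [7] show that infinite irreducible reflection groups are dense in the orthogonal group, in finite dimension and with no bound on word length. Obtaining rotations from slowly moving projections is an idea from quantum Zeno dynamics and holonomic computation [8–10]. Theorem 3 builds on the work of Ta-Shma [11] and of Fefferman and Remscrim [12] on quantum logspace.

## 2 Associative Memory

*Which model do we study?* Let $\phi$ map keys to unit vectors, called *features*, in a real Hilbert space $\mathcal H$. Put $\kappa(k,k')=\langle\phi(k),\phi(k')\rangle$. A token has a key $k_t$, a query $q_t$, a value $v_t$ and a gate $\beta_t\in[0,2]$. A head computes

$$u_t=v_t-\beta_t\sum_{i<t}\kappa(k_i,k_t)\,u_i,\qquad o_t=\sum_{i\le t}\kappa(k_i,q_t)\,u_i. \tag{1}$$

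This is DeltaFormer with one kernel for writing and reading, and with features normalized as in DeltaNet. Value coordinates evolve independently, so we take $v_t$ to be a scalar. The memory $s_t=\sum_{i\le t}u_i\phi(k_i)$ obeys

$$s_t=\big(I-\beta_t\phi(k_t)\phi(k_t)^\top\big)s_{t-1}+v_t\phi(k_t),\qquad o_t=\langle s_t,\phi(q_t)\rangle. \tag{2}$$

The operator in parentheses is an *update*. It is a *contraction*, meaning that its norm is at most one. A run of tokens with value zero applies a product of updates, which we call a *word*. The *ungated* rule has $\beta_t=1$ throughout.

Normalizing the feature map of $\exp(k^\top k')$ gives

$$\kappa_{\exp}(k,k')=\exp(-\|k-k'\|^2/2).$$

Throughout, $\Gamma,\Lambda\ge2$ and $0<\epsilon<1$. Constants in $O(\cdot)$ are absolute.

### 2.1 Memory Capacity

*How many keys can be written independently?* Let $C(\Gamma)$ be the largest $N$ for which there are keys $k_1,\dots,k_N$ and vectors $s_1,\dots,s_N$ with

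$$\|s_i\|\le\Gamma,\qquad\langle s_i,\phi(k_j)\rangle=\delta_{ij}.$$

Adding $s_i$ to the memory changes the value recalled at $k_i$ and at none of the other keys. For the linear kernel on unit keys in $\mathbb R^d$, we have $C(\Gamma)=d$.

> **Proposition 1.** Suppose the features form a compact set.
>
> (a) There is a map from keys to unit vectors of $\mathbb R^{C(\Gamma)}$ with the following property. On any $T$ tokens with $|v_t|\le1$, the DeltaNet head with the mapped keys and queries reproduces every $o_t$ to within $4T^2/\Gamma$.
>
> (b) For independent keys $k,k'$ from any one distribution, $C(2)\ge\dfrac{9}{16\,\mathbb E[\kappa(k,k')^2]}$.

The retrieval formula of [1], averaged over the probe key, reads $\mathrm{SNR}^{-1}=N\,\mathbb E[\kappa^2]$. So $C(2)$ is more than half the load at which the SNR falls to one.

Part (a) says that capacity limits expressivity. The rest of the paper shows that this limit is attained.

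### 2.2 Memory Update

*What does it cost to transform the memory?* Say that an operator $X$ has *size at most* $\Gamma$ if it is a finite sum

$$X=\sum_j c_j\,\phi(k_j)\phi(k_j')^\top,\qquad\sum_j|c_j|\le\Gamma.$$

This is an atomic norm in the sense of [13]. Fix one feature $\phi_0$.

> **Assumption 1 (connected).** Every feature is joined to $\phi_0$ by a continuous curve of features of length at most $\Lambda$.
>
> **Assumption 2 (smooth, with three directions).** There is a unit vector $f\perp\phi_0$ with the following property. For each key $k$, some $C^2$ map $\Phi$ from $[-2,2]^3$ to the features satisfies:
>
> - $\Phi(0)=\phi_0$ and $\Phi(1,0,0)=\phi(k)$;
> - $f$ lies in the range of $D\Phi(0)$;
> - $\|D\Phi\|\le\Lambda$ and $\|D^2\Phi\|\le\Lambda$;
> - $\|D\Phi(s,0,0)\xi\|\ge\|\xi\|/\Lambda$ for all $\xi\in\mathbb R^3$ and $0\le s\le1$.

Assumption 2 implies Assumption 1. Both hold for the linear, polynomial and exponential kernels on a sphere in $\mathbb R^d$ with $d\ge4$ (Appendix A.6).

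> **Theorem 1 (Memory transformations).**
>
> (a) A word $W$ of length $T$ is a contraction, and $W-I$ has size at most $2T^2$.
>
> (b) Under Assumption 1, let $M$ be any contraction such that $M-I$ has size at most $\Gamma$. Then some word $W$ of length $(\Lambda\Gamma/\epsilon)^{O(1)}$ satisfies $\|W-M\|\le\epsilon$.
>
> (c) Under Assumption 2, let $\Pi_0$ be the projection onto $\mathcal H_0=\{\phi_0,f\}^\perp$. Let $M$ be any contraction of $\mathcal H_0$ such that $M-I=\Pi_0X|_{\mathcal H_0}$ for some $X$ of size at most $\Gamma$. Then some **ungated** word $W$ of length $(\Lambda\Gamma/\epsilon)^{O(1)}$ satisfies $\|W-M\Pi_0\|\le\epsilon$.

The exponents are the same for all kernels, and $\mathcal H$ may be infinite-dimensional. In (c), at least one dimension must be given up, because the first ungated update annihilates a vector.

*Why is this true?* Reflections along two nearby features compose to a rotation. Conjugating these rotations along a curve moves them all to $\phi_0$, where their generators can be added. In this way any superposition of features becomes usable as a key. Without gates, we obtain rotations by moving the key around small loops.

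The construction depends on cross-talk between keys. If distinct features were exactly orthogonal, retrieval would be noiseless, but all updates would commute and even a swap would be impossible.

#### 2.2.1 Vignette 1: Capacity Is Expressivity

A *non-expansive recurrence with $n$ states* is

$$h_t=A_th_{t-1}+b_t,\qquad y_t=c_t^\top h_t,\qquad h_0=0\in\mathbb R^n,$$

where $\|A_t\|,\|b_t\|,\|c_t\|\le1$. The matrices $A_t$ may be dense and may depend arbitrarily on the input. Swap tracking, gated linear attention, DeltaNet and DeltaProduct all have transitions of this form.

> **Theorem 2 (Emulation).** Let Assumption 1 hold, let $4\le N\le C(\Gamma)$, and fix $T$ and $\epsilon$. There are a number $\lambda$ and a rule that replaces each triple $(A,b,c)$ by a block of tokens, one of them marked, with the following property.
>
> For every non-expansive recurrence with $N-3$ states and every $t\le T$, the output $o$ at the marked token of block $t$ satisfies $|\lambda o-y_t|\le\epsilon$.
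>
> All values are $0$ or $1$. The number $\lambda$ and the block lengths are $(N\Gamma\Lambda T/\epsilon)^{O(1)}$. Under Assumption 2, the tokens can be ungated.

Proposition 1 and Theorem 2 together give, up to polynomial slowdown and three states,

$$\boxed{\text{number of states a head can compute with}\;=\;\text{its memory capacity}.}$$

For example, take $\kappa_{\exp}$ on the sphere $\|k\|^2=\mu$ in $\mathbb R^d$. Uniform keys satisfy $\mathbb E[\kappa^2]\le e^{-2\mu+2\mu^2/d}$, by the sub-Gaussian bound for a coordinate of a random unit vector. With $\mu=d/2$, we get $C(2)\ge e^{d/2}/2$ and $\Lambda=O(d)$.

Head dimension $O(\log N)$ therefore suffices for every non-expansive recurrence with $N$ states. This uses the exponential kernel itself, with no rounding and no gates.

#### 2.2.2 Vignette 2: The Delta Rule as a Small Quantum Computer

Unit vectors with $N$ coordinates, acted on by rotations, describe about $\log_2N$ qubits. Theorem 2 thus suggests a link between polynomial capacity and quantum logspace. To establish it, we must also construct the tokens efficiently.

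Here $\mathsf{BQL}$ and $\mathsf{BPL}$ are the promise problems solvable with bounded error in logarithmic space and polynomial time, by quantum and by randomized machines respectively. The *evaluation problem* is to decide whether the last output is at least $0.7$ or at most $0.4$, given that one of these holds. Token entries are rationals with numerator and denominator in unary, and $|v_t|\le3$. Reductions are in logspace.

> **Theorem 3 (Complexity).**
>
> (a) The evaluation problem for the head (1) with kernel $\kappa_{\exp}$ is $\mathsf{BQL}$-complete. It remains so for the ungated rule with keys in $\mathbb R^3$.
>
> (b) There is one fixed network whose evaluation problem, on strings over seven letters, is $\mathsf{BQL}$-complete. It has two layers, each a single gated $\kappa_{\exp}$ head of dimension three. It has no feed-forward layers and no positional encoding.
>
> (c) If both kernels in (1) are replaced by softmax weights and $|\beta_t|\le1$, the evaluation problem for the head lies in $\mathsf{BPL}$.

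Zhong et al. stabilize the exponential kernel by softmax normalization. Normalizing the features also stabilizes it. By Theorem 3, the two choices give heads of different computational power unless $\mathsf{BPL}=\mathsf{BQL}$.

## 3 Conclusion

For a connected kernel, the delta rule can compute with everything that the memory can store. Our results concern expressivity with extra tokens, and they leave three questions open.

**The Cost in Tokens:** Our exponents are large and have not been optimized. What is the true overhead, and how much of it do gates save?

**Other Similarity Functions:** The ReLU and rounding functions in [1] are not positive semidefinite. Is there a similar characterization for them?

**Learning:** Can gradient descent find key trajectories that compute with cross-talk?

## Appendix A: Proof of Theorem 1

### A.1 Necessity

Let $W=D_T\cdots D_1$ with $D_t=I-\beta_t\phi_t\phi_t^\top$. Telescoping twice gives

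$$W-I=-\sum_t\beta_t\phi_t\phi_t^\top+\sum_{i<t}\beta_t\beta_i\,\langle\phi_t,D_{t-1}\cdots D_{i+1}\phi_i\rangle\,\phi_t\phi_i^\top.$$

Each $D_t$ is a contraction. The absolute values of the coefficients therefore sum to at most $2T+4\binom T2=2T^2$. This proves (a).

### A.2 Cheap Operators

Write $P_z=I-zz^\top$ and $b\wedge a=ba^\top-ab^\top$. Then $\|b\wedge a\|\le\|a\|\|b\|$. If $a,b$ are unit vectors at angle $\alpha\le\pi/2$, then

$$\exp\Big(\frac{\alpha}{\sin\alpha}\,b\wedge a\Big) \tag{3}$$

is the rotation of their plane that takes $a$ to $b$. Here $\alpha/\sin\alpha\le\pi/2$, and (3) is the identity when $\alpha=0$.

Words are contractions. Hence, when we replace the factors of a product by approximating words, the errors add. Each approximation is needed only on the vector that the exact product reaches at that point.

Fix a closed subspace $\mathcal E$, a set of allowed updates, and a parameter $L\ge\Lambda$.

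- A contraction $U$ of $\mathcal E$ is *cheap* if, for each $\delta\in(0,1)$, some word $W$ of length $(L/\delta)^{O(1)}$ satisfies $\|Wx-Ux\|\le\delta\|x\|$ on $\mathcal E$.
- A skew-symmetric operator $X$ on $\mathcal E$ is a *cheap generator* if $\|X\|\le L^{O(1)}$ and $e^{tX}$ is cheap for $|t|\le1$.

We use four rules.

- **R1.** A product of $L^{O(1)}$ cheap operators is cheap.
- **R2.** If $g$ is orthogonal, $g^{\pm1}$ are cheap and $X$ is a cheap generator, then $g^{-1}Xg$ is a cheap generator.
- **R3.** A linear combination of $L^{O(1)}$ cheap generators, with coefficients bounded by $L^{O(1)}$, is a cheap generator.
- **R4.** Suppose that for every $\delta$, the skew operator $X$ is within $\delta$ of a generator that is cheap with parameter $L/\delta$. Then $X$ is a cheap generator.

Rules R1 and R2 are immediate. Rule R3 follows from the Lie–Trotter bound for skew operators,

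$$\Big\|e^{\sum_iX_i}-\Big(\prod_ie^{X_i/r}\Big)^r\Big\|\le\frac1r\Big(\sum_i\|X_i\|\Big)^2.$$

Rule R4 follows from $\|e^X-e^{X'}\|\le\|X-X'\|$.

Each rule may enlarge the exponent. We nest the rules only a bounded number of times, so the final exponent is absolute.

### A.3 Three Lemmas

The first lemma connects the ends of a long chain. Induction on the chain would give an exponential cost, so we use a single identity.

> **Lemma 1 (Chains).** Let $z_0,\dots,z_m\in\mathcal E$ be unit vectors, with $m\le L^{O(1)}$. If every $z_j\wedge z_{j-1}$ is a cheap generator, then so is $z_m\wedge z_0$.

*Proof.* Change signs so that the angle $\alpha_j$ between $z_{j-1}$ and $z_j$ is at most $\pi/2$. Let $r_j$ be the rotation (3) taking $z_{j-1}$ to $z_j$. Put $g_0=I$ and $g_j=r_j\cdots r_1$. Then $g_jz_0=z_j$, and $g_j^{\pm1}$ are cheap by R1. Telescoping gives

$$z_m-z_0=\sum_{j=1}^m(g_{j-1}^{-1}-g_j^{-1})z_m=\sum_{j=1}^mg_{j-1}^{-1}(I-r_j^{-1})z_m.$$

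The vector $(I-r_j^{-1})z_m$ has norm at most $\alpha_j$ and has the form $a_jz_{j-1}+c_jz_j$. Its component orthogonal to $z_{j-1}$ has norm $|c_j|\sin\alpha_j$, so $|c_j|\le\pi/2$. (Take $c_j=0$ if $\alpha_j=0$.)

Wedge both sides with $z_0=g_{j-1}^{-1}z_{j-1}$ to obtain

$$z_m\wedge z_0=\sum_{j=1}^mc_j\;g_{j-1}^{-1}(z_j\wedge z_{j-1})\,g_{j-1}.$$

Now apply R2 and R3. ∎

For the next two lemmas, fix a set of vectors of norm at most one, called *atoms*. A vector has *weight at most* $w$ if it is a finite combination $\sum\gamma_ia_i$ of atoms with $\sum|\gamma_i|\le w$.

> **Lemma 2 (Superposition).** Let $z\in\mathcal E$ be a unit vector such that $a\wedge z$ is a cheap generator for every atom $a$. If $v$ has weight at most $L$, then $v\wedge z$ is a cheap generator.

*Proof.* We use Maurey's sampling argument [14]. Write $v=\sum\gamma_ia_i$ with $w=\sum|\gamma_i|\le L$. Sample the vector $w\operatorname{sgn}(\gamma_i)a_i$ with probability $|\gamma_i|/w$. The mean of $n$ independent samples has expected squared distance at most $L^2/n$ from $v$. So $v$ is within $\delta$ of a combination of $\lceil L^2/\delta^2\rceil$ atoms with coefficients bounded by $L$. Apply R3 and R4. ∎

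> **Lemma 3 (Factorization).** Let $M$ be a contraction with $M-I=\sum_jc_ja_jb_j^\top$, where $a_j,b_j$ are atoms and $\sum|c_j|\le\Gamma$. Put $w=32\Gamma^2/\epsilon^2$. Then $M$ is within $\epsilon/2$ of a product of at most $2w$ factors $I-\beta vv^\top$. In each factor, $v$ is a unit vector of weight at most $w$, and $\beta\in[0,1]\cup\{2\}$.

*Proof.* Put

$$X=M-I,\qquad Q=\sum_j|c_j|(a_ja_j^\top+b_jb_j^\top),\qquad\delta=\frac{\epsilon^2}{16\Gamma}.$$

Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $\delta$, and let $\Pi$ project onto $V$. Since $\operatorname{tr}Q\le2\Gamma$, we have $\dim V\le2\Gamma/\delta=w$. A unit vector of $V$ equals $Qy$ with $\|y\|\le1/\delta$, so its weight is at most $w$.

For a unit vector $y\perp V$, Cauchy–Schwarz gives

$$\|Xy\|\le\sum_j|c_j||\langle b_j,y\rangle|\le\sqrt{\Gamma\,y^\top Qy}\le\epsilon/4.$$

The same bound holds for $X^\top$. Hence $M$ is within $\epsilon/2$ of

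$$I+\Pi X\Pi=\Pi M\Pi+(I-\Pi).$$

This operator is a contraction on $V$ and the identity on $V^\perp$. Take its polar decomposition on $V$. The orthogonal part is a product of at most $\dim V$ reflections. The positive part is a product of $\dim V$ factors with $\beta\in[0,1]$. ∎

### A.4 Proof of Part (b)

Let $\mathcal E=\mathcal H$, let the atoms be the features, and set $L=32\Lambda\Gamma^2/\epsilon^2$.

Take an integer $K\ge3$ and put $\theta=\pi\sqrt2/K$. If two features $a,b$ are at angle $\theta$, their updates with gate $2$ compose to a rotation of their plane by $2\theta$. Its $K$-th power rotates by $2\pi\sqrt2$. The first $O(1/\delta)$ multiples of $\sqrt2$ are $\delta$-dense modulo one, because its continued fraction has bounded entries. Every rotation of this plane can therefore be approximated within $\delta$ by $O(K/\delta)$ updates. Thus $b\wedge a$ is cheap with parameter $LK$.

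Now follow the curve from $z_0=\phi_0$ to a feature $\phi(k)$. Let $z_j$ be the first point after $z_{j-1}$ at angle $\theta$ from it. This process stops after $m\le\Lambda/\theta$ steps, with $\|z_m-\phi(k)\|\le\theta$. By Lemma 1, $z_m\wedge\phi_0$ is cheap with parameter $LK$. Since $K$ is arbitrary, R4 shows that $\phi(k)\wedge\phi_0$ is a cheap generator.

Consider a factor $I-\beta vv^\top$ from Lemma 3. By Lemma 2 and (3), there is a rotation $g$ with $g\phi_0=\pm v$ and with $g^{\pm1}$ cheap. Then

$$I-\beta vv^\top=g\,(I-\beta\phi_0\phi_0^\top)\,g^{-1}$$

is cheap. By R1, a word of the required length approximates the whole product within $\epsilon/2$. ∎

### A.5 Proof of Part (c)

The allowed updates are now the projections $P_z$, where $z$ is a feature. Let $\mathcal E=\phi_0^\perp$, and keep the same $L$. We need two more lemmas.

> **Lemma 4 (Loops).** Let $z,a,b$ be orthonormal and let $0<\rho\le1/n$. Let $\gamma_0,\dots,\gamma_{4n}$ walk counterclockwise around $[0,1]^2$ from the origin, in steps of length $1/n$. Suppose unit vectors $z_j$ satisfy $z_0=z_{4n}=z$ and
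> $$\|z_j-z-\rho(\gamma_{j,1}a+\gamma_{j,2}b)\|\le\rho/n^2.$$
> Then $W=P_{z_{4n}}\cdots P_{z_1}$ is within $O(\rho^2/n)$ of $\exp(\rho^2\,b\wedge a)$ on $z^\perp$.
>
> Consequently, if $0\le t\le\pi$ and $r\ge0$ is an integer within $2$ of $t/\rho^2$, then $W^r$ is within $O(1/n)$ of $\exp(t\,b\wedge a)$ on $z^\perp$.

*Proof.* Let $x_0\perp z$ be a unit vector. Put $x_j=P_{z_j}x_{j-1}$ and $\Delta_j=z_j-z_{j-1}$. Since $x_{j-1}\perp z_{j-1}$,

$$x_j=x_{j-1}-z_j\langle\Delta_j,x_{j-1}\rangle.$$

We have $\sum\|\Delta_j\|=O(\rho)$, so $\|x_j-x_0\|=O(\rho)$. Sum the recurrence and apply $P_z$, which fixes $x_0$ and $x_{4n}$. As $\|P_zz_j\|=O(\rho)$,

$$x_{4n}=x_0-\sum_j(P_zz_j)\langle\Delta_j,x_0\rangle+O(\rho^3).$$

Replacing each $z_j$ by $z+\rho(\gamma_{j,1}a+\gamma_{j,2}b)$ changes this sum by $O(\rho^2/n)$. Adding over the four sides of the square gives

$$\sum_j\gamma_j(\gamma_j-\gamma_{j-1})^\top=\begin{pmatrix}1/n&1\\-1&1/n\end{pmatrix}.$$

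Therefore $x_{4n}=x_0+\rho^2(b\wedge a)x_0+O(\rho^2/n)$, which proves the first claim. Adding $r$ such errors gives the second. ∎

Call a subspace $F\subset\mathcal E$ *controlled* if $y\wedge x$ is a cheap generator for all $x,y$ in its unit ball. The next lemma is where three dimensions are used.

> **Lemma 5 (Linking).** Let $F,F'$ be controlled three-dimensional subspaces. Suppose every unit vector of $F$ is within $1/2$ of $F'$. Then $y\wedge x$ is a cheap generator for all unit vectors $x\in F$ and $y\in F'$.

*Proof.* Choose an orthonormal basis $f_1,f_2,f_3$ of $F$ with $f_1\perp y$. Let $b$ be the projection of $f_1$ onto $F'$, so that $\|b\|^2\ge3/4$. Then $Y=(y\wedge b)/\|b\|^2$ is a cheap generator, and $Yf_1=y$.

Let $H_i$ be the half-turn of $F$ about $f_i$, acting as the identity on $F^\perp$. It is cheap. Split $Y$ into blocks according to the subspaces $F^\perp,\mathbb Rf_1,\mathbb Rf_2,\mathbb Rf_3$. Conjugation by $H_i$ multiplies each block by a sign. In the combination below, only the blocks between $F^\perp$ and $f_1$, and between $f_2$ and $f_3$, survive:

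$$\tfrac14\big(Y+H_1YH_1-H_2YH_2-H_3YH_3\big)=y^\perp\wedge f_1+c\,f_2\wedge f_3.$$

Here $y^\perp$ is the component of $y$ orthogonal to $F$, and $|c|\le\|Y\|$.

By R2 and R3, $y^\perp\wedge f_1$ is a cheap generator. Conjugating by a rotation of $F$ gives $y^\perp\wedge x$. Finally add $(y-y^\perp)\wedge x$, which is cheap because $F$ is controlled. ∎

Fix a key $k$ and its map $\Phi$. Put $z(s)=\Phi(s,0,0)$, and define orthogonal operators $g(s)$ by

$$\dot g=(\dot z\wedge z)\,g,\qquad g(0)=I.$$

Since $(\dot z\wedge z)z=\dot z$, we have $g(s)\phi_0=z(s)$. Let $E(s)\subset z(s)^\perp$ be the range of $D\Phi(s,0,0)$. Put $F(s)=g(s)^{-1}E(s)\subset\mathcal E$.

**Step 1: Moving along the curve.** For a unit vector $x\perp z(s)$, both $P_{z(s+\delta)}x$ and $g(s+\delta)g(s)^{-1}x$ equal

$$x-\delta\,z(s)\langle\dot z(s),x\rangle+O(\Lambda^2\delta^2).$$

So $n$ equally spaced projections from $0$ to $s$ approximate $g(s)$ on $\mathcal E$ within $O(\Lambda^2/n)$. In the same way, going from $s$ to $0$ approximates $g(s)^{-1}$ on $z(s)^\perp$.

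**Step 2: Every $F(s)$ is controlled.** Let $a,b\in E(s)$ be orthonormal. Their preimages $\xi,\eta$ under $D\Phi(s,0,0)$ have norm at most $\Lambda$. By Taylor's theorem, the features

$$z_j=\Phi\big((s,0,0)+\rho(\gamma_{j,1}\xi+\gamma_{j,2}\eta)\big),\qquad\rho=\frac1{2\Lambda^3n^2},$$

satisfy the hypothesis of Lemma 4. Move from $0$ to $s$, run the loops, and move back. This approximates $g(s)^{-1}e^{t\,b\wedge a}g(s)$ within $O(\Lambda^2/n)$, using $(\Lambda n)^{O(1)}$ updates. Exchanging $a$ and $b$ handles negative $t$.

**Step 3: Linking to $f$.** A unit vector of $F(s)$ has the form $g(s)^{-1}D\Phi(s,0,0)\xi$ with $\|\xi\|\le\Lambda$. For fixed $\xi$, this expression is $2\Lambda^3$-Lipschitz in $s$. So Lemma 5 applies to $F(s)$ and $F(s')$ whenever $|s-s'|\le1/(4\Lambda^3)$.

Given a unit vector $y\in F(s)$, divide $[0,s]$ into $O(\Lambda^3)$ such steps. Choose a unit vector in each of the corresponding subspaces, starting with $f\in F(0)$ and ending with $y$. Lemma 1 shows that $y\wedge f$ is a cheap generator.

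**Step 4: Recovering the feature.** The vector $g(s)^{-1}\phi(k)$ moves from $\phi(k)$ to $\phi_0$. Its derivative is

$$-\langle z,\phi(k)\rangle\,g^{-1}\dot z+\langle\dot z,\phi(k)\rangle\,\phi_0.$$

Projecting onto $\mathcal E$ and integrating gives

$$P_{\phi_0}\phi(k)=\int_0^1\langle z(s),\phi(k)\rangle\;g(s)^{-1}\dot z(s)\,ds.$$

The integrand lies in $F(s)$, has norm at most $\Lambda$, and is $O(\Lambda^2)$-Lipschitz. Apply Step 3 and R3 to its Riemann sums, and then apply R4. This shows that

$$\Pi_0\phi(k)\wedge f=P_{\phi_0}\phi(k)\wedge f$$

is a cheap generator, for every key $k$.

**Step 5: Damping.** Choose $\xi$ with $D\Phi(0)\xi=f$. For $\rho\le\Lambda^{-3}$, put

$$p=P_{\phi_0}\Phi(\rho\xi)=\rho f+O(\Lambda^3\rho^2).$$

On $\mathcal E$ we have

$$P_{\phi_0}P_{\Phi(\rho\xi)}=I-pp^\top=I-\rho^2ff^\top+O(\Lambda^3\rho^3).$$

Take $\rho=\delta^2/\Lambda^3$. For each $\beta\in[0,1]$, some integer $r=O(1/(\delta\rho^2))$ makes $1-(1-\rho^2)^r=\beta+O(\delta)$. The $r$-th power is then within $O(\delta)$ of $I-\beta ff^\top$. So this operator is cheap.

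**Step 6: Assembly.** Apply Lemma 3 in $\mathcal H_0$, with atoms $\Pi_0\phi(k)$. For each resulting vector $v$, Step 4 and Lemma 2 show that $v\wedge f$ is a cheap generator. Note that $v\perp f$.

- For $\beta=2$, use $\exp(\pi\,v\wedge f)=I-2vv^\top-2ff^\top$. On $\mathcal H_0$ it acts as $I-2vv^\top$.
- For $\beta\in[0,1]$, conjugate $I-\beta ff^\top$ by $\exp(\frac\pi2\,v\wedge f)$.

Before these factors, apply $P_{\phi_0}$ and then $I-ff^\top$, which together give $\Pi_0$. Rule R1 completes the proof. ∎

### A.6 Checking the Assumptions

Let $\kappa(k,k')=\sum_ma_m(k^\top k')^m$ on the unit sphere of $\mathbb R^d$, where $d\ge4$, $a_m\ge0$ and $\sum a_m=1$. Suppose that $m_1=\sum ma_m$ is positive and $m_2=\sum m^2a_m$ is finite.

The feature map $\phi(k)=(\sqrt{a_m}\,k^{\otimes m})_m$ is $C^2$. Along a unit-speed great circle, the kernel is $\sum a_m\cos^m(s-s')$. Differentiating gives $\|\dot\phi\|^2=m_1$ and $\|\ddot\phi\|^2=3m_2-2m_1$.

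Fix a key $k_0$ and a unit tangent direction $d_0$ there. Let $f=D\phi(k_0)d_0/\sqrt{m_1}$. Given a key $k$, choose orthonormal vectors $k_0,k_1,k_2,k_3$ whose span contains $d_0$, with $k=\cos\alpha\,k_0+\sin\alpha\,k_1$ and $\alpha\in[2\pi,3\pi]$. Set

$$\Phi(s,x,y)=\phi\left(\frac{\cos(\alpha s)k_0+\sin(\alpha s)k_1+xk_2+yk_3}{\sqrt{1+x^2+y^2}}\right).$$

This satisfies Assumption 2 with $\Lambda=O(1+\sqrt{m_2}+1/\sqrt{m_1})$, independently of $d$.

For $\kappa_{\exp}$ on the sphere $\|k\|^2=\mu\ge1$, the $a_m$ are Poisson probabilities of mean $\mu$. Hence $\Lambda=O(\mu)$.

## Appendix B: Capacity

### B.1 Proof of Proposition 1

We use the classical maximal-volume argument. Among finite tuples $S$ of features, maximize $\Gamma^{|S|}\operatorname{vol}(S)$, where $\operatorname{vol}(S)$ is the volume of the parallelepiped they span.

The maximum exists. Cover the features by $m$ sets of diameter at most $1/(2\Gamma)$. All but at most $m$ members of $S$ lie that close to an earlier member, so the objective is at most $\Gamma^m2^{m-|S|}$. Only boundedly long tuples matter, and compactness applies.

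Removing a member of a maximizer $S$ does not increase the objective. So each member is at distance at least $1/\Gamma$ from the span of the others. The dual basis then has norms at most $\Gamma$, which gives $|S|\le C(\Gamma)$.

Adding a feature does not increase the objective either. So the projection $\Pi$ onto the span of $S$ satisfies

$$\|\phi(k)-\Pi\phi(k)\|\le1/\Gamma\qquad\text{for all }k.$$

**(a)** Map $k$ to $\Pi\phi(k)/\|\Pi\phi(k)\|$. This moves each feature by at most $2/\Gamma$ and each update by at most $8/\Gamma$. By (2), $\|s_t\|\le t$. So step $t$ adds at most $(8(t-1)+2)/\Gamma$ to the error in the memory. Reading adds at most $2t/\Gamma$. The total is at most $4t^2/\Gamma$.

**(b)** Take $\Gamma=2$ and $\Sigma=\mathbb E[\phi(k)\phi(k)^\top]$. Then

$$\tfrac34\le\operatorname{tr}(\Pi\Sigma)\le\sqrt{C(2)}\,\|\Sigma\|_F=\sqrt{C(2)\,\mathbb E[\kappa^2]}.\qquad∎$$

### B.2 Proof of Theorem 2

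In the gated case, put $\mathcal H_0=\mathcal H$ and $\Pi_0=I$, so that both cases can be treated together.

Let $V$ be spanned by $N$ features that witness the capacity. A unit vector $v=\sum\gamma_i\phi(k_i)$ has $|\gamma_i|=|\langle s_i,v\rangle|\le\Gamma$. Apply this to a unit vector of $V\cap\mathcal H_0$. It follows that for one of the keys, say $k_*$, the vector $p=\Pi_0\phi(k_*)$ has norm at least $1/(N\Gamma)$. Put $\hat p=p/\|p\|$.

Choose a subspace $U\subseteq V\cap\mathcal H_0\cap p^\perp$ of dimension $N-3$, and identify it with the state space of the recurrence. Note that $U\perp\phi(k_*)$.

Unit vectors of $U$, and also $\hat p$, have weight at most $N\Gamma$ with respect to the atoms $\Pi_0\phi(k)$. Expand in an orthonormal basis of $U\oplus\mathbb R\hat p$. This shows that Theorem 1 applies, with size $2N^4\Gamma^2$, to every contraction of this space extended by the identity.

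Put $\eta=\epsilon/(2T^2)$. For $x\in U$ and $a\in\mathbb R$, define

$$M_t(x+a\hat p)=x'+\sqrt\eta\,\langle c_t,x'\rangle\,\hat p,\qquad x'=\frac{A_tx+\sqrt\eta\,a\,b_t}{1+\eta}.$$

Cauchy–Schwarz gives $\|x'\|\le\|x+a\hat p\|/\sqrt{1+\eta}$, so $M_t$ is a contraction. Block $t$ has three parts.

1. One token with key $k_*$, value $1$ and gate $1$. It takes a memory $x\in U$ to $x+\phi(k_*)$.
2. A word approximating $M_t\Pi_0$. Its last token is marked and has query $k_*$.
3. A word approximating $(I-\hat p\hat p^\top)\Pi_0$.

Suppose first that the words are exact. The memory after block $t$ is then $\sqrt\eta\,\|p\|\,\tilde h_t$, where

$$\tilde h_t=(A_t\tilde h_{t-1}+b_t)/(1+\eta),\qquad\tilde h_0=0.$$

The marked output is $\eta\|p\|^2\langle c_t,\tilde h_t\rangle$. Since $\|h_t\|\le t$, induction gives $\|\tilde h_t-h_t\|\le\eta T^2=\epsilon/2$.

Take $\lambda=1/(\eta\|p\|^2)$. The exact memory always has norm at most $T+1$, and there are $2T$ words. Accuracy $\epsilon/(4T(T+1)\lambda)$ for each word therefore suffices. ∎

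## Appendix C: Proof of Theorem 3

We use two published results.

- **[11, Theorem 1.1].** If the singular values of an $n\times n$ matrix lie between $n^{-O(1)}$ and $n^{O(1)}$, then the entries of its inverse can be estimated in quantum logspace. The additive error and the failure probability can be any inverse polynomials.
- **[12, Theorem 1].** Every problem in $\mathsf{BQL}$ is decided by a unitary circuit on $O(\log n)$ qubits over $\{\mathsf H,\mathsf{CNOT},\mathsf T\}$, computable from the input in logspace. It accepts with probability at least $2/3$ on yes-instances and at most $1/3$ on no-instances.

### C.1 From Circuits to Plane Rotations

Given such a circuit, run it, copy the output qubit to a fresh qubit with a $\mathsf{CNOT}$, and run the inverse circuit. The amplitude from $|0\cdots0,0\rangle$ to $|0\cdots0,1\rangle$ is now the acceptance probability.

Split all amplitudes into real and imaginary parts, giving $N=n^{O(1)}$ real coordinates. Number the real parts of these two basis states $1$ and $N$.

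Each gate is a product of rotations by $\pi/4$ in coordinate planes:

- A phase $e^{i\pi/4}$ or $-1$ rotates the real and imaginary parts of one amplitude.
- The Hadamard and NOT matrices are $\operatorname{diag}(1,-1)$ followed by a rotation by $\pi/4$ and $\pi/2$ respectively.

Let $G_j$ be the rotation by $\pi/4$ in the plane $(j,j+1)$. Conjugation by the quarter-turns $G_i^2$ gives all other coordinate planes. We thus obtain in logspace a product $U=G_{j_m}\cdots G_{j_1}$ whose entry $U_{N1}$ is the acceptance probability.

### C.2 From Plane Rotations to Ungated Tokens

For keys $(x,y)\in\mathbb R\times\mathbb R^2$, the feature map of $\kappa_{\exp}$ factors as $\psi(x)\otimes\chi(y)$, where

$$\chi(y)=e^{-\|y\|^2/2}\big(y^{\otimes r}/\sqrt{r!}\big)_{r\ge0}.$$

Let $\chi_0$ be the basis vector of degree zero, and let $\chi_1,\chi_2$ be those of degree one. Second derivatives of $\chi$ along unit directions have norm $\sqrt3$. Hence

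$$\|\chi(y)-\chi_0-y_1\chi_1-y_2\chi_2\|\le\|y\|^2.$$

Choose an integer $h\ge2$, and put $\psi_j=\psi(jh)$ and $\omega=e^{-h^2/2}$. The Gram matrix of $\psi_1,\dots,\psi_N$ has entries $\omega^{(i-j)^2}$, so it is within $3\omega$ of the identity. By polar decomposition, the $\psi_j$ are within $3\omega$ of an orthonormal family. We let $G_j$ act on that family.

**Reflections.** Apply Lemma 4 with

$$z=\psi_j\otimes\chi_0,\qquad a=\psi_j\otimes\chi_1,\qquad b=\psi_j\otimes\chi_2.$$

Use $\nu$ steps per side, $\rho=1/(2\nu^2)$, keys $(jh,\rho\gamma_i)$ and total angle $\pi$.

Consider memories whose second factor is orthogonal to $\chi_0$. On these, the resulting word is within $O(1/\nu)$ of $I-2aa^\top-2bb^\top$, which preserves this subspace. That operator applies $R_j=I-2\psi_j\psi_j^\top$ to the $\chi_1$-component. It fixes all components of degree at least two in $y$.

**Rotations.** The angle between $\psi_j$ and $\psi_{j+1}$ is $\pi/2-\arcsin\omega$. So $(R_jR_{j+1})^{2r}$ rotates their plane by $4r\arcsin\omega$, from $\psi_j$ toward $\psi_{j+1}$. If $r$ is an integer within $2$ of $\pi/(16\omega)$, this operator is within $O(\omega)$ of $G_j$.

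**The token sequence.** Start with a token of key $(h,1,0)$ and value $3$, followed by one of key $(h,0,0)$ and value $0$. The memory is now

$$3\,\psi_1\otimes(e^{-1/2}\chi_1+\zeta),$$

where $\zeta$ has degree at least two and norm at most one. Apply the words for $G_{j_1},\dots,G_{j_m}$, and give the last token the query $(Nh,1,0)$.

The term containing $\zeta$ contributes $O(\omega)$ to the output, and we have used $O(m/\omega)$ reflections. The output is therefore

$$\frac3e\,U_{N1}+O(m\omega)+O\Big(\frac{m}{\omega\nu}\Big).$$

Choose $h=O(\sqrt{\log(m+1)})$ so that the first error is below $0.01$. Then choose a power of two $\nu$, polynomial in $m$, so that the second is below $0.01$.

Since $2/e>0.73$ and $1/e<0.37$, the output is at least $0.7$ on yes-instances and at most $0.4$ on no-instances. All key coordinates are nonnegative dyadic rationals with $O(\log(Nm))$ bits. A fixed number of nested counters generates them, so the reduction runs in logspace. This proves hardness in (a).

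### C.3 The Fixed Network

The first layer has zero keys and queries, and values in $\mathbb R^3$. Its output obeys $o_t=(1-\beta_t)o_{t-1}+v_t$. The second layer uses this output as both key and query. Gates and values are read from the letter embedding in the residual stream:

| Letter | Layer 1 $(\beta,v)$ | Layer 2 $(\beta,v)$ |
|---|---|---|
| clear | $(1,0)$ | $(0,0)$ |
| halve | $(1/2,0)$ | $(0,0)$ |
| inc$_i$, for $i=1,2,3$ | $(0,e_i)$ | $(0,0)$ |
| erase | $(0,0)$ | $(1,0)$ |
| write | $(0,0)$ | $(1,3)$ |

Each key in C.2 can be loaded by one *clear*, polynomially many increments and logarithmically many *halve* letters. Follow it by *erase* or *write*, and end the string by loading the query. The network's output equals the output in C.2. This proves hardness in (b).

### C.4 Upper Bounds

**Membership in (a).** Equation (1) says that $u=(I+A)^{-1}v$, where $A_{ti}=\beta_t\kappa(k_i,k_t)$ for $i<t$ and $A_{ti}=0$ otherwise.

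If $v$ is a standard basis vector, (2) gives $\|s_t\|\le1$ for all $t$, and hence $|u_t|\le2$. So the entries of both $I+A$ and its inverse are bounded by $2$. Its singular values therefore lie in $[1/(2T),2T]$.

Kernel values can be computed in logspace to any inverse-polynomial accuracy. By the singular value bound, such errors change the inverse by only a polynomial factor more. Estimate the entries of the inverse by [11], and accumulate

$$o_T=\sum_{i,j}\kappa(k_i,q_T)\,\big((I+A)^{-1}\big)_{ij}\,v_j.$$

**Membership in (b).** Run the first layer in fixed-point arithmetic with $O(\log T)$ bits. Its recurrence does not amplify errors, so this gives the keys within any inverse polynomial $\delta$. Since $\|\phi(k)-\phi(k')\|\le\|k-k'\|$, the calculation in B.1(a) bounds the change in the output by $O(T^2\delta)$. Now apply the algorithm for (a).

**Part (c).** With softmax weights and $|\beta_t|\le1$, we have $u_t=v_t-\sum_{i<t}A_{ti}u_i$ with $\sum_i|A_{ti}|\le1$. Also, $o_T$ is an average of the $u_i$ under the reading weights.

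Start a walk at a position drawn from the reading weights, with sign $+1$. From position $t$, move to $i<t$ with probability $|A_{ti}|$ and multiply the sign by $-\operatorname{sgn}A_{ti}$. With the remaining probability, stop.

Let $Z$ be the signed sum of the values visited. Induction on the starting position gives $\mathbb E[Z]=o_T$, and $|Z|\le3T$. Each step can be sampled in logspace within any inverse-polynomial total variation distance. By Chebyshev's inequality, averaging $O(T^2)$ independent walks decides the evaluation problem. ∎
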